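# The Kort–Bertsekas Multiplier Method with Power-Type Penalties Can Need Doubly Exponentially Many Iterations on Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Kort and Bertsekas adds a dual iteration to a smooth penalty method in order to speed it up. We show that on linear programs the dual iteration can instead raise the number of unconstrained minimizations from polynomial to doubly exponential. This holds for every penalty in their class whose derivative grows and decays like a power, including the one used in their experiments. The method starts from unit multipliers, and its parameter may be fixed or may follow any sequence in (0,1] that falls by at most a fixed factor per step. We construct programs with $m$ constraints and polynomial length on which it needs $2^{2^{\Omega(m)}}$ minimizations. Among dual nondegenerate programs of polynomial length, this order is the worst possible. For an exponential-quadratic penalty whose parameter is halved at each step, the count can be a tower of height $\Omega(m)$.

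## I. Introduction

Multiplier methods are generally regarded as improvements of the penalty methods on which they are built. Each iteration costs one unconstrained minimization in either case, and updating the multipliers is expected to reduce the number of iterations. We examine this expectation for the linear program

$$\text{minimize } c^Tx\quad\text{subject to } f_i(x)=a_i^Tx-b_i\le 0,\quad i=1,\dots,m. \tag{1}$$

The method of Kort and Bertsekas [1], started at $\lambda^0=(1,\dots,1)$, computes

$$x^k\in\arg\min_x\Big\{c^Tx+\varepsilon_k\sum_i\lambda_i^k\,\phi\big(f_i(x)/\varepsilon_k\big)\Big\}, \tag{2}$$

$$\lambda_i^{k+1}=\lambda_i^k\,\phi'\big(f_i(x^k)/\varepsilon_k\big). \tag{3}$$

Here $\phi''>0$, $\phi(0)=0$, $\phi'(0)=1$, $\phi(-\infty)=-1$ and $\phi'(\infty)=\infty$. These are properties (P1)–(P5) of [1]. Omitting (3) gives the *pure penalty method*. Kort and Bertsekas argue geometrically that (3) accelerates convergence. They report savings of 50–70% with the quadratic-reciprocal function

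$$\phi(t)=t+t^2\quad(t\ge0),\qquad \phi(t)=t/(1-t)\quad(t<0). \tag{4}$$

Later work has supported this view. Tseng and Bertsekas [2] proved convergence for the exponential penalty and derived rates for linear programs. Other classes of penalties were treated in [3], [4], [5]. In particular, Iusem and Teboulle [4] obtained linear and superlinear rates in linear programming. For Bregman multiplier methods, which include the exponential one, there is a global error bound of order $1/\sum_k\varepsilon_k^{-1}$ [6]. On the negative side, a lower bound of order $1/k$ is known for the related problem of entropy-smooth minimization [7]. We know of no published superpolynomial lower bound for (2)–(3) when $\varepsilon_k$ decreases geometrically.

We consider penalties of *power type*, which satisfy, for some $\alpha\ge1$,

$$\text{(P6)}\qquad \alpha^{-1}\ln|t|\le|\ln\phi'(t)|\le\alpha\ln|t|\qquad\text{for }|t|\ge2 .$$

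Both nonexponential examples of [1], including (4), satisfy (P6) with $\alpha=4$. The parameters may be chosen in any way, even adaptively, provided that for some fixed $\beta\in(0,1)$

$$\text{(S)}\qquad \beta\le\varepsilon_0\le1,\qquad \beta\varepsilon_k\le\varepsilon_{k+1}\le1 .$$

Under (P1)–(P6) and (S) we construct programs of polynomial length on which $2^{2^{\Omega(m)}}$ iterations neither halve the dual gap nor produce a nearly feasible point. With $\varepsilon_k=\beta^k$, the pure penalty method solves the same programs in polynomially many minimizations.

The cause is that (3) has a long memory. The multiplier of a slack constraint keeps decreasing, and it needs a comparable time to recover once the constraint is violated. We make the method run a binary counter in which every count at least doubles the elapsed time, suitably measured.

Several earlier ideas enter the construction. The counter is a form of the Klee–Minty cube [8]. Holding back the high bits of a counter by repeatedly undoing their partial progress is an idea from the lower bounds of Friedmann [9] and Avis and Friedmann [10] for pivot rules with memory. Delays that compound along a chain occur in the lower bound of Li, Wei, Chi and Chen [11] for softmax policy gradient methods. No result of these papers is used in our proofs.

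Section II proves the lower bound. Section III gives a matching upper bound for dual nondegenerate programs. Section IV treats a penalty that violates (P6), and Section V discusses the scope of the results.

## II. The Lower Bound

As in [1], all programs have a strictly feasible point and a nonempty bounded solution set. The minimum in (2) is then attained [1, Proposition 2]. The data are integers of total binary length $L$, and $f^*$ is the optimal value. Constants in $O(\cdot)$ depend only on $\phi$ and $\beta$. We assume (P1)–(P6) and (S) in Sections II and III, and use the standard size estimates for basic solutions [12].

We first record the performance of the method without the dual iteration.

**Proposition 1:** The pure penalty minimizer $x$ with parameter $\varepsilon$ satisfies $\max_if_i(x)\le2^{O(L)}\varepsilon$ and $|c^Tx-f^*|\le2^{O(L)}\varepsilon$. Thus $\varepsilon_k=\beta^k$ gives accuracy $\delta\in(0,1)$ after $O(L+\ln(1/\delta))$ minimizations.

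**Proof:** Choose $a\ge2$ of size $2^{O(L)}$ such that some Lagrange multiplier has all entries at most $a-1$. By (P6), $\sigma=\max_t\{at-\phi(t)\}\le2^{O(L)}$. Also $\phi(t)\ge a\max(t,0)-\sigma-1$. With $Y=\sum_i\max(f_i(x),0)$, comparison with an optimal point gives

$$f^*\ge c^Tx+aY-m\varepsilon(\sigma+1).$$

The multiplier gives $c^Tx\ge f^*-(a-1)Y$. Both assertions follow. Q.E.D.

Now consider (2)–(3). For $k\ge1$, stationarity in (2) places $\lambda^k$ in the set

$$\Lambda=\Big\{\lambda\ge0:\ c+\sum_i\lambda_ia_i=0\Big\}.$$

On $\Lambda$ the dual functional satisfies

$$\psi(\lambda)=c^Tx+\sum_i\lambda_if_i(x)\qquad\text{for every }x. \tag{5}$$

Hence

$$\Delta_k:=\psi(\lambda^{k+1})-\psi(\lambda^k)=\sum_i(\lambda_i^{k+1}-\lambda_i^k)f_i(x^k),$$

and every term is nonnegative. Since $\varepsilon_k\le1$ and $\phi''(0)>0$, the difference $|\lambda_i^{k+1}-\lambda_i^k|$ is at least a constant times $\max(\lambda_i^k,\lambda_i^{k+1})\min(1,|f_i(x^k)|)$. Therefore

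$$\max(\lambda_i^k,\lambda_i^{k+1})\,\min\{|f_i(x^k)|,\,f_i(x^k)^2\}=O(\Delta_k),\qquad k\ge1. \tag{6}$$

### The program

Put $\kappa=6\alpha^4$, $\rho=1+1/(4\kappa)$ and $R=(\kappa+2)^2$. Choose an integer $h$, and then an integer $q\ge h$, so that with $d=2h+2$ and $p=3q+3$,

$$\rho^h\ge2R,\qquad \rho^q\ge2p(\kappa+2)^{d+1}. \tag{7}$$

These constants depend only on $\alpha$. The number $n$ of bits is assumed large in terms of $\phi$ and $\beta$.

The counter has variables $u_1,\dots,u_n$. Set $u_{n+1}=1$ and

$$g_j^+=u_j-u_{j+1},\qquad g_j^-=u_j+u_{j+1}-1 .$$

Each inequality $g_j^\pm\le0$ is imposed through a *chain* $(j,\pm)$ of constraints. For a given chain write $g=g_j^\pm$ and $U=u_1+\dots+u_{j-1}$. Let $\omega=u_1$ if $j\ge2$, and $\omega=0$ if $j=1$. Define

$$\begin{aligned}
v_1&=p-1+pd\,g+2p(p-d)U-2p^2n\,\omega,\\
v_l&=-1 &&(2\le l\le d),\\
v_l&=-1+p(g-2U) &&(d<l<p),\\
v_p&=-1+p(g-2U)+2p^2n\,\omega .
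\end{aligned}$$

These affine functions of $u$ sum to $p^2g$.

The chain has *nodes* $0,\dots,p$. Each node $l=1,\dots,p-1$ has its own variables $w_l,t_l$, and $w_0=w_p=0$. One further variable $z$ is shared by the minus chains. The constraints are $-z\le0$ and, in each chain,

$$\begin{aligned}
&\text{link } l: && v_l+w_{l-1}-w_l+[z]\le0 &&(1\le l\le p),\\
&\text{upper constraint of node } l: && w_l-t_l\le0 &&(1\le l<p),\\
&\text{lower constraint of node } l: && -w_l-t_l\le0 &&(1\le l<p),
\end{aligned}$$

where the term $[z]$ appears in the minus chains only. The cost is

$$Zz-\sum_{j=1}^nC_ju_j+\sum_{\text{chains}}\ \sum_{l=1}^{p-1}4^{p-l}t_l,\qquad C_j=n^34^j,\quad Z=2^{n^{25}} .$$

Call this program $P_n$. It has $m=(6p-4)n+1$ constraints and length polynomial in $n$.

By choosing $w$ we can give the links of a chain any values with sum $p^2g+p[z]$. Thus $u_j=j-n-1$, $z=1/2$ extends to a strictly feasible point. Feasible points have $u\le0$, $z\ge0$ and $t_l\ge|w_l|$, so the solution set is nonempty and bounded. Taking $u=0$, $z=0$ shows that $0\le f^*\le O(n^2)$.

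Our final example $P_n'$ is $P_n$ with $b$ multiplied by $n$. Running the method on $P_n'$ is equivalent, after dividing $x$ by $n$, to running it on $P_n$ with parameters $\varepsilon_k/n$. We therefore analyze $P_n$ with

$$\varepsilon_0\ge\beta/n,\qquad \varepsilon_{k+1}\ge\beta\varepsilon_k,\qquad\varepsilon_k\le1/n .$$

### Multipliers and states

Call a constraint *heavy* if its multiplier is at least 1, and *light* otherwise. Let $F_l$ denote the multiplier of link $l$ in a chain.

**Proposition 2:** Let $\lambda\in\Lambda$.

(a) In each chain $|F_l-F_1|\le4^p$. For $1\le l<p$, if link $l$ is light then the lower constraint of node $l$ is heavy. If some link $l'>l$ is light, then the upper constraint of node $l$ is heavy.

(b) For each $j$ we have $C_j/4\le p^2(F_1^{j,+}+F_1^{j,-})\le2C_j$. Hence at least one of these two chains has all its links heavy. All link and node multipliers are at most $5^n$, and the multiplier of $-z\le0$ lies in $[Z,2Z]$.

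**Proof:** Let $\mu^+,\mu^-$ be the upper and lower multipliers at node $l$, and let $\eta=4^{p-l}\ge4$. Stationarity in $t_l$ and $w_l$ gives

$$\mu^++\mu^-=\eta,\qquad F_l-F_{l+1}=\mu^+-\mu^- .$$

This proves the first bound. If $F_l<1$, then $\mu^+-\mu^-<1$, so $\mu^-\ge1$. If $F_{l'}<1$ for some $l'>l$, then $F_{l+1}<1+(\eta-4)/3\le\eta-2$, so $\mu^+\ge1$.

For (b), write the stationarity equation in $u_j$ and replace each $F_l$ by the $F_1$ of its chain. There are $O(n)$ links, each with coefficients $O(n)$. We obtain

$$p^2(F_1^{j,+}+F_1^{j,-})=C_j+p^2(F_1^{j-1,+}-F_1^{j-1,-})+O(n^2),$$

with the middle term absent for $j=1$. By induction that term has modulus at most $2C_{j-1}=C_j/2$, which proves the two-sided bound. The remaining claims follow from (a) and stationarity in $z$. Q.E.D.

We next describe the points near which the iterates usually lie. Let $u\in\{0,1\}^n$. Since $g_j^++g_j^-=2u_j-1$, one chain of bit $j$ has $g=0$ and the other has $g=2u_j-1$. Call the first *active* and the second *idle*.

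In each chain put $\pi_l=-(v_1+\dots+v_l)$ and $\pi_0=0$. Every $v_l$ is congruent to $-1$ modulo $p$. Hence $\pi_0,\dots,\pi_p$ are distinct, except that $\pi_0=\pi_p$ in an active chain.

A *state* is a point obtained as follows.

1. Take $z=0$ and $u\in\{0,1\}^n$.
2. Partition the nodes of each chain into intervals, called *blocks*. An active chain is one block. In an idle chain, nodes $0$ and $p$ lie in different blocks.
3. The *anchor* of a block is $0$ or $p$ if the block contains one of them, and is its leftmost node otherwise.
4. For a node $l$ with anchor $a$, set $w_l=\pi_a-\pi_l$, and set $t_l$ equal to $w_l$ or $-w_l$.

At a state every constraint has an integer value of size $O(n)$. We call it *tight*, *slack* or *violated* according as this value is zero, negative or positive.

A link inside a block is tight. A link between blocks with anchors $a<a'$ has the nonzero value $\pi_a-\pi_{a'}$. At an interior anchor both node constraints are tight. At any other interior node exactly one is tight, and the other has value $2w_l$ if it is the upper constraint and $-2w_l$ if it is the lower one.

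**Proposition 3:** For every $\lambda\in\Lambda$ there is a state whose tight constraints are all heavy. If $\bar x$ is a state and $|f_i(x)|\le\delta$ for all constraints tight at $\bar x$, then $\|x-\bar x\|_\infty$ and $\max_i|f_i(x)-f_i(\bar x)|$ are $O(n^2\delta)$.

**Proof:** For each $j$ choose a chain with all links heavy to be active. The equations $g=0$ determine $u_n,\dots,u_1\in\{0,1\}$ in turn. Cut each idle chain at its light links, or at link $p$ if it has none. By Proposition 2(a), both constraints at an interior anchor are heavy. At every other interior node at least one is heavy, and we choose $t_l$ to make it tight.

For the estimate, $|z|\le\delta$, and summing the links of an active chain gives $|g|\le\delta$. Hence $|u_j-\bar u_j|\le n\delta$, and each $v_l$ has error $O(n^2\delta)$. The tight constraints then determine $w$, outward from the anchors, and $t$, with errors $O(n^2\delta)$. Q.E.D.

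By (5) at $x=0$, we have $|\psi|\le2^{O(n)}$ on $\Lambda$. So (6) and Proposition 3 give

$$|f_i(x^k)|\le2^{O(n)}\qquad\text{for all } i\text{ and all }k\ge1. \tag{8}$$

The only purpose of $z$ is to set the counter during the first iteration. Put $T_1=\alpha^{-1}\ln Z$.

**Proposition 4:** Every link of a minus chain has $T_1/(2\alpha)\le-\ln\lambda_i^1\le2\alpha^3T_1$. All other link and node constraints have $|\ln\lambda_i^1|=O(n)$.

**Proof:** We have $\lambda_i^1=\phi'(f_i(x^0)/\varepsilon_0)$. By Proposition 2(b) and (P6), all link and node constraints have value at most $2^{O(n)}$ at $x^0$. For the same reasons $z^0<0$ and

$$\alpha^{-1}\ln Z\le\ln(|z^0|/\varepsilon_0)\le\alpha\ln(2Z).$$

In (2), compare $x^0$ with the point that has the same $z$ and takes its other coordinates from a feasible point with $u=0$, $z=0$ and cost $O(n^2)$. Since $\phi\ge-1$, this gives

$$-\sum C_ju_j^0+\sum4^{p-l}t_l^0\le O(n^2).$$

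The plus chains give $u_j^0\le2^{O(n)}$, and the node constraints give $t_l^0\ge|w_l^0|-2^{O(n)}$. Hence all coordinates other than $z^0$ have modulus at most $2^{O(n)}$. The minus links therefore have values between $2z^0$ and $z^0/2$, and the other link and node values have modulus at most $2^{O(n)}$. Now apply (P6). Q.E.D.

Fix a state for $\lambda^1$ as in Proposition 3 and call it the *initial state*. All minus links are light, so this state has $u=(1,\dots,1)$, and its idle chains consist of single-node blocks.

Call iteration $k\ge1$ *regular* if $\Delta_k\le n^{-5}$. By (6), every constraint that is heavy in $\lambda^k$ or $\lambda^{k+1}$ then has $|f_i(x^k)|=O(n^{-5/2})$. By Proposition 3 and integrality, $\lambda^k$ and $\lambda^{k+1}$ have the same state $\bar x$, and $|f_i(x^k)-f_i(\bar x)|\le1/4$ for all $i$. In both vectors the heavy constraints are exactly the tight ones. In particular, consecutive regular iterations have the same state.

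Assign to each iteration the state of the latest regular iteration up to it, or the initial state if there is none. The assigned states have two properties.

**(A)** In an idle chain, if link $l<p$ is not tight, then the lower constraint of node $l$ is tight. If some link $l'>l$ is not tight, then the upper constraint of node $l$ is tight.

**(B)** The number $\sum_j2^{j-1}u_j$ never increases.

Property (A) follows from Proposition 2(a), and is immediate for the initial state. For (B), note that at $k=1$ and at every regular $k$ the constraints that are not tight have multipliers $O(1)$. Thus (5) gives

$$\psi(\lambda^k)=-\sum_jC_ju_j+O(n^2). \tag{9}$$

The sums $\sum C_ju_j$ are ordered like the binary numbers and differ by at least $4n^3$. Since $\psi(\lambda^k)$ is nondecreasing, (B) follows.

### Two rules of motion

Let $\tau_k=\ln(1/\varepsilon_k)$ and $T_{k+1}=T_k+\tau_k$ for $k\ge1$. We regard iteration $k$, with its assigned state, as occupying the time interval $[T_k,T_{k+1})$. During $[0,T_1)$ we declare the minus links slack and all other constraints tight.

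Since $\tau_0\le\ln(n/\beta)$ and $\tau_{k+1}\le\tau_k+\ln(1/\beta)$, we have

$$T_k\le k^2T_1,\qquad\tau_k=O(\sqrt{T_k}). \tag{10}$$

For the second bound, either $\tau_k=O(\ln n)$, or $\Omega(\tau_k)$ of the preceding terms are at least $\tau_k/2$.

Let $E_k$ count the irregular iterations among $1,\dots,k$. In Propositions 5–7 we fix $K\ge2$, consider only times before $T_K$, and assume

$$E_k\le T_k^{1/3}\qquad\text{for }1\le k<K. \tag{11}$$

This assumption will be established by induction in Proposition 8. For a link or node constraint, let $S[s,s']$ and $V[s,s']$ be the amounts of time in $[s,s']$ during which it is slack and violated.

**Proposition 5:** Assume (11). Let $0\le s\le s'$ and $T_1\le s'<T_K$. Every link or node constraint obeys the following rules.

**(R1)** $V[0,s']\le\kappa S[0,s']+s'/n$.

**(R2)** If it is tight at time $s'$, then $S[s,s']\le\kappa V[s,s']+s'/n$.

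**Proof:** Put $D(s)=-\ln\lambda_i^k$ for $s\in[T_k,T_{k+1})$. On $[0,T_1)$ put $D(s)=sD(T_1)/T_1$ for minus links, and $D(s)=D(T_1)$ for the other constraints.

At a regular iteration, a constraint that is not tight has $3/4\le|f_i(x^k)|\le n^2$. Since $\tau_k\ge\ln n$, (P6) shows that $D$ changes by between $\tau_k/(2\alpha)$ and $3\alpha\tau_k$. It rises if the constraint is slack and falls if it is violated.

During a run of consecutive regular iterations, a tight constraint has its multiplier in $[1,5^n]$, so the net change of $D$ is $O(n)$. By (8), any single iteration changes $D$ by $O(n\tau_k)$. Thus, by (10) and (11), the irregular iterations, the tight runs and the endpoints together contribute $O(n\,s'^{5/6})=O(s'/n^3)$. Using Proposition 4 on $[0,T_1)$, and writing $S,V$ for the times in $[s,s']$, we obtain

$$\frac S{2\alpha}-3\alpha^3V-O\Big(\frac{s'}{n^3}\Big)\le D(s')-D(s)\le3\alpha^3S-\frac V{2\alpha}+O\Big(\frac{s'}{n^3}\Big). \tag{12}$$

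We always have $D\ge-O(n)$, and $|D(0)|=O(n)$. So the right inequality gives (R1). A constraint that is tight at $s'$ was heavy at the latest regular iteration, or at iteration 1. Hence $D(s')\le O(s'/n^3)$, and the left inequality gives (R2). Q.E.D.

Call a link *cold at time* $s\ge T_1$ if it is slack throughout $[s/2,s)$. Since $\kappa(\rho-1)=1/4$, rule (R2) implies:

$$\text{a link that is cold at } s\text{ is not tight at any time in }[s,\rho s]. \tag{13}$$

### The counter

An *epoch* is a maximal interval $[s,s')\subset[T_1,T_K)$ on which $u$ is constant. The formulas for $v_l$ give three patterns for the idle chain of bit $j$.

- *Resting* ($u_j=0$, $U=0$). All $v_l$ are negative.
- *Selected* ($u_j=1$, $U=0$). Here $v_2,\dots,v_d<0$, the largest of the $\pi_l$ is $\pi_0$, and $\pi_d>\dots>\pi_p$.
- *Waiting* ($u_j=1$, $U\ge1$). Here $v_2,\dots,v_{p-1}<0$. In addition, $v_1<0$ if $u_1=1$, and $v_p<0$ if $u_1=0$.

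The remaining case will not be needed. The next proposition shows that a disturbance crosses a chain slowly, while recovery takes a time ratio that does not depend on the length of the chain.

**Proposition 6:** Assume (11), and let $[s,s')$ be an epoch. In (a) and (b), consider an idle chain with $v_l<0$ for $a\le l\le b$.

(a) If links $a,\dots,b$ are cold at $s$, then for each $i\ge0$ links $a+i,\dots,b-i$ are slack throughout $[s/2,\min(s',\rho^is))$.

(b) Suppose that links $a-1$ and $b+1$, where they exist, are never tight during the epoch. Then links $a,\dots,b$ are slack throughout $[Rs,s')$.

(c) If $u\ne0$, then $s'\le\rho^qs$.

**Proof:** (a) Suppose the claim holds for $i$ and $\rho^is<s'$. By (13), links $a+i,\dots,b-i$ do not become tight before $\rho^{i+1}s$. When links $l-1,l,l+1$ are not tight, nodes $l-1$ and $l$ are their own anchors, so link $l$ has value $v_l<0$. This proves the claim for $i+1$.

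(b) Nodes $a-1,\dots,b$ form a union of blocks, and $\pi$ increases on them. Hence none of the links $a,\dots,b$ is violated during the epoch. By (R2), if one of them is tight at a time $r$ in the epoch, it is tight during all but $r/n$ of $[s,r]$.

First let $b=p$, and suppose that link $p$ is tight at $r$. Let $l$ be the leftmost node in the block of $p$ at that time. The chain is idle, so $1\le l<p$. During all but $O(r/n)$ of $[s,r]$, links $l+1,\dots,p$ are tight, and therefore $w_l=\pi_p-\pi_l>0$. At such times either the lower constraint of node $l$ is slack, or it is tight and the upper constraint is violated.

By (A) the lower constraint is tight at $r$, so by (R2) it is slack for only $O(r/n)$ of $[s,r]$. Thus the upper constraint is violated during all but $O(r/n)$ of $[s,r]$. Rule (R1) gives $r-s\le\kappa s+O(r/n)$, whence $r<s_1:=(\kappa+2)s$. So link $p$ is slack on $[s_1,s')$.

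Now let $b$ be arbitrary. Suppose that a link $l$ with $a\le l\le\min(b,p-1)$ is tight at $r\in[s_1,s')$. Link $\min(b+1,p)$ is not tight on $[s_1,r]$. Whenever link $l$ is tight in this interval, the anchor of node $l$ therefore lies to its left, and $w_l<0$. By (A) the upper constraint of node $l$ is then tight, so the lower one is violated. This happens during all but $r/n$ of $[s_1,r]$, and (R1) gives $r<(\kappa+2)s_1=Rs$.

(c) Consider the idle chain of the selected bit. By its pattern, link $l$ can be slack only if one of the links $1,\dots,\min(l-1,d)$ is not tight. Let $B_l$ be the time in the epoch during which link $l$ is not tight, and put

$$X_l=s+s'/n+B_1+\dots+B_l .$$

Rule (R1) gives $B_l\le(\kappa+1)X_{\min(l-1,d)}$. Hence $X_d\le(\kappa+2)^dX_0$ and $X_p\le p(\kappa+2)^{d+1}X_0$. An idle chain always has a link that is not tight, so $s'\le X_p$. For large $n$ it follows that $s'\le2p(\kappa+2)^{d+1}s\le\rho^qs$. Q.E.D.

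**Proposition 7:** Assume (11), and let $K\le2^{2^{n-3}}$. Number the epochs from $e=0$. In epoch $e$, say $[s,s')$, we have

$$\sum_j2^{j-1}u_j=2^n-1-e,\qquad s\ge2^eT_1,\qquad e\le2^{n-2}.$$

Moreover, the idle chain of every waiting bit has a link that is slack throughout $[s/2,s')$.

**Proof:** Call a chain *left-cold* if links $1,\dots,2q+2$ are cold, and *right-cold* if links $q+2,\dots,p$ are cold. We prove the first two relations by induction, together with the following condition at the start of the epoch:

> The idle chain of the selected bit is left-cold. The idle chain of each waiting bit is right-cold if $u_1=1$, and left-cold if $u_1=0$.

All of this holds for $e=0$. Suppose it holds for $e$. By (10), $2^e\le K^2$, so $e\le2^{n-2}$ and $u\neq0$. Let $i$ be the selected bit. By Proposition 6(c), $s'\le\rho^qs$.

Apply Proposition 6(a) to the idle chain of a waiting bit. If $u_1=1$, use the range $[q+2,3q+2]$; then link $2q+2$ is slack on $[s/2,s')$. If $u_1=0$, use the range $[2,2q+2]$; then link $q+2$ is slack on $[s/2,s')$. This proves the last assertion of the proposition.

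Suppose that another epoch begins at $s'$. By (13), these waiting chains are still idle at $s'$. By (B), the highest bit that changes goes from 1 to 0, and its idle chain becomes active. It must therefore be bit $i$. Proposition 6(a) on the range $[2,d]$ keeps link $h+2$ of that chain slack until $\min(s',\rho^hs)$. This link is tight at $s'$, so (13) and (7) give

$$s'>\rho^hs\ge2Rs.$$

Consequently every link covered by Proposition 6(b) is cold at $s'$.

The bits below $i$ are resting, so all links of their idle chains are cold at $s'$. By (13) their active chains are unchanged. Since $u_i$ changes, they all change from 0 to 1. The binary number has therefore decreased by exactly one.

For a waiting bit, apply Proposition 6(b) on $[1,2q+1]$ if $u_1=1$, and on $[q+3,p]$ if $u_1=0$. Its idle chain is left-cold at $s'$ in the first case and right-cold in the second. Since $u_1$ changes at $s'$, the induction is complete. Q.E.D.

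It remains to remove assumption (11).

**Proposition 8:** Let $\phi$ satisfy (P1)–(P6), let $\beta\in(0,1)$, and let $n$ be large in terms of $\phi$ and $\beta$. Apply (2)–(3) to $P_n'$ from unit multipliers, with any parameters satisfying (S). Then for $1\le k\le2^{2^{n-3}}$,

$$f^*-\psi(\lambda^k)\ge\tfrac12\big(f^*-\psi(\lambda^1)\big)>0,$$

and every convex combination of $x^1,\dots,x^k$ violates some constraint by at least 1.

**Proof:** We continue to work with $P_n$. We show by induction on $K\le2^{2^{n-3}}$ that $E_K\le T_K^{1/3}$. Assume (11). Let $e$ be the last epoch before $T_K$, with $e=0$ if $K=1$. Let $J$ be the least integer with $2^J\ge e+2$. By Proposition 7, $J<n$ and $4^J=O(\ln^2T_K)$.

In epoch $e$ all bits $j>J$ are waiting, and their idle chains are the minus chains. Each of these chains has a link that is slack throughout $[T_K/2,T_K)$. By (12), or by Proposition 4 if $K=1$, this link has $D\ge T_K/(5\alpha)$ just before time $T_K$. Each of the next two updates changes $D$ by only $O(n\sqrt{T_K})$. The link is therefore light in both $\lambda^K$ and $\lambda^{K+1}$.

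Define a point $\hat x$ with $z=0$, $u_j=1$ for $j>J$, and $u_j=0$ for $j\le J$. The only chains with $g>0$ are the minus chains with $j>J$, where $g=1$. In each chain choose $w$ so that all links but one have value zero. When $g=1$, let the exception be the light link. Put $t_l=|w_l|$. Then (5) gives

$$\psi(\lambda^{K+1})\le-\sum_{j>J}C_j+O(n^2). \tag{14}$$

Together with (9) for $k=1$, this yields

$$\Delta_1+\dots+\Delta_K=O(n^34^J)=O(n^3\ln^2T_K).$$

Hence $E_K=O(n^8\ln^2T_K)$. Since $T_K\ge T_1=\Omega(n^{25})$, this is at most $T_K^{1/3}$, and the induction is complete.

By (14) and monotonicity, $f^*-\psi(\lambda^K)\ge C_n-O(n^2)$. By (9), $f^*-\psi(\lambda^1)\le\frac43C_n+O(n^2)$. This proves the dual assertion.

Chain $(n,-)$ has a light link in $\lambda^K$ and $\lambda^{K+1}$. By Proposition 2, the link multipliers of chain $(n,+)$ lie between $C_n/(5p^2)$ and $3C_n/p^2$ in both vectors. By (3), these links have values $O(\varepsilon_K)=O(1/n)$ at $x^K$. Their sum is $p^2(u_n-1)$, so $u_n\ge1/2$ at each $x^K$, and hence at each convex combination.

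Finally, the links of chain $(n,-)$ and $p$ copies of the constraint $-z\le0$ sum to $p^2u_n$. One of these $2p$ values is at least $p/4\ge1$. Passing to $P_n'$ multiplies all violations and gaps by $n$. Q.E.D.

## III. A Matching Upper Bound

Call (1) *dual nondegenerate* if, for every $\lambda\in\Lambda$, the vectors $a_i$ with $\lambda_i>0$ span the space of variables. By Proposition 3, $P_n'$ has this property.

**Proposition 9:** Assume (P1)–(P6) and (S), let (1) be dual nondegenerate, and let $0<\delta<1$. Starting from unit multipliers, there is an iteration $k\le(2^L/\delta)^{O(2^m)}$ at which $\max_if_i(x^k)$, $|c^Tx^k-f^*|$ and $f^*-\psi(\lambda^k)$ are all at most $\delta$.

**Proof:** By Proposition 1 and (P6), $\lambda^1$ has entries at most $2^{O(L)}$. Thus all $\lambda^k$, $k\ge1$, lie in a set $\{\lambda\in\Lambda:\psi(\lambda)\ge-2^{O(L)}\}$, which is a polytope by strict feasibility. Also, every point of $\Lambda$ dominates $1/(m+1)$ times a vertex of $\Lambda$.

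A *basis* $B$ is a set of constraints whose gradients form a basis, and $x_B$ is the point where they vanish. The size estimates of [12] give a large $M=(2^L/\delta)^{O(1)}$, with $M\ge\max(m,1/\delta)$, such that:

- For $k\ge1$, the entries of $\lambda^k$ and the number $|\psi(\lambda^k)|$ are at most $M$, and $\{i:\lambda_i^k\ge1/M\}$ contains a basis.
- Each $f_i(x_B)$ is zero or has modulus in $[1/M,M]$.
- Distinct points $x_B$ differ by at least $1/M$ in some $f_i$, and distinct values $c^Tx_B$ differ by at least $1/M$.
- For all $x$, $\max_i|f_i(x)-f_i(x_B)|\le M\max_{i\in B}|f_i(x)|$.

Suppose that $\Delta_k\le M^{-8}$. By (6), the bases supplied by $\lambda^k$ and $\lambda^{k+1}$ define the same point $\bar x^k$, and

$$\max_i|f_i(x^k)-f_i(\bar x^k)|=O(M^{3/2}\Delta_k^{1/2}). \tag{15}$$

Consecutive such iterations therefore have the same $\bar x^k$. Applying (6) to the constraints that do not vanish at $\bar x^k$, and then using (5), gives

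$$|\psi(\lambda^k)-c^T\bar x^k|=O(M^4\Delta_k).$$

In this proof call $k$ regular if $\Delta_k\le M^{-13}$. At most $2M^{14}$ iterations are irregular. At a regular iteration the last error is below $M^{-8}/2$, so $c^T\bar x^k$ is nondecreasing along the regular iterations. If two of these values are equal, all intervening iterations have $\Delta_k\le M^{-8}$, and the two points coincide. The iterations thus split into at most $2^m$ intervals, in each of which the regular iterations share one point $\bar x$.

If $\bar x$ is feasible, it is optimal, because $c^T\bar x\le f^*+M^{-8}$ and $f^*$ is one of the values $c^Tx_B$. By (15) and (5), every regular iteration of that interval then has the required accuracy.

Consider an interval in which $\bar x$ is infeasible. Now put $\tau_k=1+\ln(1/\varepsilon_k)$ and $T_k=\sum_{j<k}\tau_j$. As in (10), $\tau_k=O(\sqrt{T_{k+1}})$. So the irregular iterations before $k'$ occupy time $I=O(M^{14}\sqrt{T_{k'}})$.

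All constraint values have modulus at most $M^{O(1)}$. This follows from the basis supplied by $\lambda^{k+1}$, using (6) for $k\ge1$ and (P6) for $k=0$. Hence no $\ln\lambda_i$ falls by more than $O(\tau_k\ln M)$ at iteration $k$.

A constraint violated at $\bar x$ has $f_i(x^k)\ge1/(2M)$ at each regular iteration of the interval. Since $\ln\phi'(t)=\Omega(\ln(1+t))$ for $t\ge0$, its $\ln\lambda_i$ then rises by $\Omega(\tau_k/M)$. For any initial part $[k,k')$ of the interval we obtain

$$\ln M\ge\ln\lambda_i^{k'}\ge\Omega(1/M)\,(T_{k'}-T_k-I)-O(\ln M)\,(T_k+I).$$

It follows that $T_{k'}\le M^{O(1)}T_k$. There are at most $2^m$ intervals and $k\le T_k$. So an interval with feasible $\bar x$, and a regular iteration in it, is reached within $M^{O(2^m)}$ iterations. Q.E.D.

For dual nondegenerate programs with $L$ and $\ln(1/\delta)$ polynomial in $m$, this bound is $2^{2^{O(m)}}$. Proposition 8 shows that only the constant in the top exponent can be improved.

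## IV. Extension to an Exponential-Quadratic Penalty

A familiar way to avoid overflow in the exponential penalty is to continue it by a quadratic. Consider

$$\phi(t)=e^t-1\quad(t\le0),\qquad\phi(t)=t+t^2/2\quad(t\ge0). \tag{16}$$

This function satisfies (P1)–(P5), but its derivative decays too fast for (P6). Proposition 1 still holds, since its proof uses (P6) only for $t>0$. With the dual iteration, a single chain now suffices for a much larger lower bound. Put $y_0=4n(n+1)$ and consider

$$\begin{aligned}
\text{minimize }\ &n^3z+2\sum_{l=1}^ny_l\\
\text{subject to }\ &-z\le0,\quad -y_l\le0,\quad y_{l-1}-y_l-4n+z\le0\quad(l=1,\dots,n).
\end{aligned}\tag{17}$$

**Proposition 10:** Apply (2)–(3) to (17) with the function (16), unit initial multipliers and $\varepsilon_k=2^{-k}$. For large $n$, the iterate $x^k$ violates some constraint by at least 1 for every $k$ from 1 up to a tower of $n$ twos.

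**Proof:** Let $G_l$ be the multiplier of $-y_l\le0$. Let $F_l$ be that of the last constraint displayed, which we again call link $l$. On $\Lambda$ we have $G_l+F_l=2+F_{l+1}$, with $F_{n+1}=0$. Hence $2\le G_l+F_l\le2n$, and the multiplier of $-z\le0$ lies in $[n^3,2n^3]$.

At iteration 0 these bounds give $z\le1-n^3$ and $y_l\ge-2n$. One of $G_l^1,F_l^1$ is at least 1, so $y_l\le\max(0,y_{l-1})\le y_0$. Therefore $\ln F_l^1\le-n^2$ for all $l$.

At an iteration $k\ge1$ we have $|z|\le\varepsilon_k$. One of $G_l,F_l$ is multiplied by at least $1/n$, so

$$y_l\le\max(0,\,y_{l-1}-4n+z)+\varepsilon_k\ln n,$$

and again $y_l\le y_0$. Since $F_l\le1$ implies $G_l\ge1$, we also have two implications.

(i) If $F_l^k\le1$, then $y_l^k\ge-n$. Link $l$ then has value at most $5n^2$, and $\ln F_l$ rises by at most $\max(k,n)$.

(ii) If $F_l^{k+1}\le1$, then $y_l^k\le n$.

Define $K_1=n$ and $K_{l+1}=\lfloor2^{K_l/2}\rfloor$. We claim that $F_l^k\le1$ for $1\le k\le K_l$. For $l=1$ this follows from (i).

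Suppose the claim holds for $l$. If $1\le k<K_l$ and $F_{l+1}^k\le1$, then by (i) and (ii) link $l+1$ has value at most $-1$. So $\ln F_{l+1}$ falls by at least $2^k$. It follows that $\ln F_{l+1}^{K_l}\le-2^{K_l-1}$. By (i), the subsequent rise up to index $K_{l+1}$ is at most $K_{l+1}^2/2\le2^{K_l-1}$. This proves the claim.

For $1\le k<K_n$, (ii) now gives $y_n^k\le n$. The $n$ links and $n$ copies of $-z\le0$ sum to $4n-y_n^k\ge3n$, so one of these values exceeds 1. Finally, $K_{l+1}/4\ge2^{K_l/4}$, so $K_n$ exceeds a tower of $n$ twos. Q.E.D.

Program (17) is dual nondegenerate and has $2n+1$ constraints. Thus (P6) cannot be dropped from Proposition 9.

## V. Computational Implications

These are worst-case results in exact arithmetic, and the constants in Section II are very large. They do not conflict with the savings observed in [1] or with asymptotic rates of convergence. They do show that the running time of the method cannot be bounded by a polynomial, or even by a single exponential of a polynomial, in the length of a linear program.

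The examples depend on multipliers becoming extremely small, so they do not cover implementations that keep the multipliers away from zero. They also do not cover the unmodified exponential penalty, or parameter sequences that violate (S). We have not proved an upper bound for dual degenerate programs.
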